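# Exact Density Peaks Dependent Points on Floating-Point Data: Almost Linear in Four Dimensions, Hopcroft-Hard in Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Density Peaks Clustering (DPC) links each point to its *dependent point*, the nearest point of higher density. The parallel algorithms of Huang, Yu, and Shun find these links in near-linear work under distributional assumptions, but their worst-case bound is quadratic. We characterize the worst-case cost of this step in every fixed dimension $d\ge2$. The densities are given, and the coordinates are floating-point numbers with $O(\log n)$-bit significands and exponents. Such data can have exponential spread.

Nearest neighbor search in $\mathbb R^d$ is usually solved by extreme point queries in $\mathbb R^{d+1}$. We show that dependent point finding does not need the extra dimension: it has the same optimal work exponent as batched extreme point queries on $O(\log n)$-bit integer points in $\mathbb R^d$. For $d\le4$ and every $\varepsilon>0$, we obtain a Las Vegas algorithm with $O(n^{1+\varepsilon})$ expected work and polylogarithmic span with high probability. For $d=5$ we obtain $O(n^{4/3+\varepsilon})$ expected work. An exponent below $4/3$ for $d=5$ would give one for Hopcroft's point–line incidence problem on $O(\log n)$-bit integers.

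## 1 Introduction

Density-based clustering recovers groups of irregular shape by following the dense regions of a data set. Density Peaks Clustering (DPC) [20] is a widely used method of this kind. It proceeds in three steps:

1. Assign each point a density, the number of points within distance $d_{\rm cut}$ of it.
2. Link each point to its dependent point.
3. Cut the long links and report the remaining trees as clusters.

Huang, Yu, and Shun [17] identify Step 2 as the obstacle to parallelism and give two algorithms for it with $O(\log n\log\log n)$ span. One uses a priority search $k$d-tree, and the other a Fenwick tree of $k$d-trees. Both have near-linear average-case work for locally uniform data. In the worst case, every algorithm in their comparison has the work bound $O(n^2)$. This leaves open how hard Step 2 is.

Two partial answers follow from standard tools. The first replaces the $k$d-trees in the Fenwick tree by worst-case nearest neighbor structures [2, 19]. This costs about $n^{4/3}$ in dimensions three and four, and about $n^{3/2}$ in dimension five. The second is a packing argument that charges each point once per distance scale. It works well when the *spread*, the ratio of the largest to the smallest nonzero distance, is polynomial. For floating-point data, however, the number of scales can be exponential in the length of the exponent field. With $O(\log n)$-bit words, the bound is quadratic again.

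We determine the complexity of Step 2 on such data in terms of a basic geometric problem. In the *extreme point problem*, we are given points and directions, and must find the farthest point in each direction. Minimizing $\|a-q\|^2$ over $a$ is an extreme point query on the vectors $(a,\|a\|^2)\in\mathbb R^{d+1}$. Our main result removes one of these coordinates.

The reason is that the queries in Step 2 are themselves data points. Only a constant number of queries at each scale can share a candidate answer, since otherwise some would be answers for the others. We use this to form batches in which one coordinate of the queries, say $q_d$, has pairwise distinct exponents. We then divide each batch so that the binary digits of $q_da_d$ and of $\|a\|^2$ do not overlap. After rescaling, these two terms fit in a single coordinate.

| Dimension | Huang et al. [17] | Fenwick tree with worst-case search | This paper |
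|---|---|---|---|
| $3$ | $n^2$ | $n^{4/3}$ | $n$ |
| $4$ | $n^2$ | $n^{4/3}$ | $n$ |
| $5$ | $n^2$ | $n^{3/2}$ | $n^{4/3}$, Hopcroft-hard |
| $d\ge6$ | $n^2$ | $n^{2-2/(\lceil d/2\rceil+1)}$ | $n^{2-2/(\lfloor d/2\rfloor+1)}$, Hopcroft-hard |

*Table 1: Work for dependent point finding on worst-case floating-point inputs with $O(\log n)$-bit words. Factors of $n^\varepsilon$ are omitted, and our bounds hold in expectation.*

We make three contributions, all for fixed $d$, given densities, and $O(\log n)$-bit floating-point coordinates.

1. We reduce dependent point finding in $\mathbb R^d$ to integer extreme point queries in $\mathbb R^d$ with polylogarithmic overhead (Section 4).
2. We obtain almost linear work and polylogarithmic span for $d\le4$, and improved exponents for all odd $d\ge5$ (Section 5).
3. We give the converse reduction, using actual DPC densities, and deduce Hopcroft-hardness for $d\ge5$ (Section 6).

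General priority nearest neighbor queries are Hopcroft-hard already in $\mathbb R^4$ (Section 6.2). Unless Hopcroft's problem has a faster algorithm, no data structure for such queries can therefore match our four-dimensional bound.

Our results are asymptotic, and the constants are large. They do not speed up Step 1, and the upper bounds do not cover arbitrary real coordinates.

## 2 Related Work

### 2.1 Dependent Points

Amagata and Hara [4] find dependent points with an incremental $k$d-tree, and Huang et al. [17] remove its sequential insertions. The same links appear in quick shift [23], in nearest larger neighbor problems [5], and in ordered nearest neighbor graphs [3]. In the plane, Voronoi diagrams and the logarithmic method [7] give $O(n\log^2 n)$ work. The incremental structure of Iacono and Nekrich [18] lowers this to $O(n\log^{1+\varepsilon}n)$.

### 2.2 Exact Proximity Problems

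Without densities, all nearest neighbors can be found in $O(n\log n)$ work in every fixed dimension [22]. For the bichromatic closest pair, the classical exponent is $2-2/(\lceil d/2\rceil+1)$ [1]. Cheng, Mo, and Ding [11] recently obtained near-linear time for that problem in $\mathbb R^3$ on the real RAM. Their theorem finds one closest pair, whereas Step 2 needs an answer for every point.

Hopcroft's problem asks whether any of $n$ planar points lies on any of $n$ lines. It can be solved in $O(n^{4/3})$ time [10], and we know of no smaller exponent, even for $O(\log n)$-bit integers. Erickson [13] related it to other geometric problems, and Gan and Tao [15] used it as evidence that exact DBSCAN is hard.

### 2.3 Sources of the Techniques

Our packing argument is of the kind used for all nearest neighbors [22] and nets [16]. Splitting a floating-point sum into nonoverlapping parts is standard in exact arithmetic [21]. The reduction from search to decision uses the random-order argument found in [9], and the encoding of incidences by squares follows [13]. The appendix uses sparse covers [6], together with a convexity inequality familiar from the study of Macbeath regions and boundary segments [14].

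## 3 Preliminaries

Let $P$ be a list of $n$ points in $\mathbb R^d$, where $d$ is constant. Distances are Euclidean unless marked otherwise.

**Definition 1.** The *density* $\rho(x)$ is the number of points of $P$ at distance at most $d_{\rm cut}$ from $x$. We order $P$ by density, breaking ties by any rule, and call later points *higher*.

**Definition 2.** A *dependent point* $\lambda(x)$ is any point nearest to $x$ among those higher than $x$. The problem $\mathrm{Dep}_d$ is to find one for every point but the highest, given $P$ and the order.

Our algorithms work for every order, so they also apply to other notions of density.

**Definition 3.** The problem $\mathrm{Ext}_d$ takes finite sets $A,U\subset\mathbb Z^d$. For each $u\in U$, it asks for a point $a\in A$ maximizing $\langle u,a\rangle$. Its *size* is $|A|+|U|$.

### 3.1 Model of Computation

We use the work-span model with $\Theta(\log n)$-bit words. *Work* counts all operations, and *span* counts those on a longest chain of dependencies. A bound holds *with high probability* (w.h.p.) if its failure probability can be made $n^{-c}$ for any constant $c$ by adjusting the hidden constant.

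A *$w$-bit float* is zero or a number $m2^e$, where the *significand* $m$ and *exponent* $e$ are integers with $2^{w-1}\le|m|<2^w$ and $|e|<2^w$. We represent zero by $m=e=0$. The coordinates of $P$ are $w$-bit floats with $w=O(\log n)$.

### 3.2 Relevant Techniques

**The gap rule.** Consider a sum $S=\sum_{i=1}^N c_i2^{z_i}$, where $c_i$ and $z_i$ are integers and $|c_i|<2^W$. Put $G=W+N$. Sort the terms by decreasing $z_i$, and cut the list into *blocks* wherever consecutive exponents differ by at least $G$. Let $o_i\le NG$ be $z_i$ minus the smallest exponent in its block. The *value* of a block is the integer $\sum c_i2^{o_i}$ over its terms.

Then $S$ has the sign of the first nonzero block value, and is zero if there is none. Indeed, a nonzero block with smallest exponent $z$ contributes at least $2^z$ in absolute value. All later terms together contribute less than $N2^{W+z-G}<2^z$. In particular, we can compare sums of $O(1)$ floats or products of two floats in constant work.

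**Range trees.** For $s$ points with a constant number $k$ of keys, a range tree defines *canonical sets* of total size $O(s\log^k s)$. The points in any box form a disjoint union of $O(\log^k s)$ canonical sets. Building the tree and decomposing a batch of boxes take polylogarithmic work per item and polylogarithmic span.

**Extreme point queries.** An instance of $\mathrm{Ext}_d$ of size $s$ can be solved in $O(s^{2-2/(\lfloor d/2\rfloor+1)+\varepsilon})$ time for $d\ge2$, by ray shooting in the dual polytope [2, 8, 19]. For $d\le3$, parallel convex hulls and subdivision hierarchies give $s\log^{O(1)}s$ work and polylogarithmic span [12].

## 4 Dependent Point Finding with Extreme Point Queries

We first produce batches of nearest neighbor queries with a special structure. We then turn them into decision problems, and finally remove a dimension.

### 4.1 Forming Graded Batches

A *batch* $(A,Q)$ asks for a nearest point of $A$ to each $q\in Q$. Its size is $|A|+|Q|$.

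**Definition 4.** A batch is *graded* if, for some $j$, the $j$th coordinates of its queries are nonzero and have pairwise distinct exponents.

By sorting, we first answer every point that coincides with a higher point. Next we build a range tree on $P$ whose keys are the $d$ coordinates and the rank in the order.

For each remaining query $q$, define the integer $k(q)$ so that the smallest $\ell_\infty$ distance from $q$ to a higher point lies in $[2^{k(q)},2^{k(q)+1})$. There are $2^{O(w)}$ possible values, so binary search finds $k(q)$ with $O(w)$ box emptiness queries.

Every dependent point of $q$ lies within $\ell_\infty$ distance $d\,2^{k(q)+1}$ of $q$. We decompose the higher points in this box into canonical sets and send $q$ to each of them. Let $Q_A$ be the queries sent to a nonempty canonical set $A$.

**Lemma 4.1.** *After removing $O(1)$ queries, $(A,Q_A)$ can be split by sorting into $O(w)$ graded batches, each with point set $A$.*

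*Proof.* Fix $a\in A$. Since $a$ is higher than every $q\in Q_A$,
$$2^{k(q)}\le\|q-a\|_\infty\le d\,2^{k(q)+1}.\tag{1}$$
Two queries with the same value $k$ are at $\ell_\infty$ distance at least $2^k$, because one is higher than the other. By (1) and packing, at most $(4d+1)^d$ queries share a value of $k$.

Assign each query to a coordinate $j$ that attains $\|q-a\|_\infty$. Among the queries assigned to $j$, only $O(1)$ have $|q_j-a_j|$ in any one interval $[2^i,2^{i+1})$. In particular, only $O(1)$ have $q_j=0$, and we remove them.

Now consider those for which $q_j$ has a given exponent $e$, so that $2^{e+w-1}\le|q_j|<2^{e+w}$.

- If $|a_j|\le2^{e+w-2}$ or $|a_j|\ge2^{e+w+1}$, then $|q_j-a_j|$ is within a constant factor of $\max(2^{e+w},|a_j|)$.
- Otherwise, $|q_j-a_j|$ is a positive multiple of $2^{e-1}$ that is smaller than $2^{e+w+2}$.

In both cases, the differences occupy $O(w)$ of the intervals. Thus $O(w)$ queries share each pair $(j,e)$. Number the queries within each pair, and group together the queries with the same $j$ and the same number. ∎

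We answer the removed queries by scanning $A$. The graded batches have total size $O(nw\log^{d+1}n)$.

### 4.2 From Search to Decision

An *improvement test* consists of a graded batch $(A,Q)$ and a point $b(q)\in P$ for each query. It asks, for each $q$, whether some $a\in A$ is strictly closer to $q$ than $b(q)$ is.

To solve a graded batch, permute $A$ randomly and build a balanced binary tree over the permutation. Initially $b(q)$ is the first point. In each round, every query replaces $b(q)$ by the first point that is strictly closer, and stops if there is none. It finds this point by descending the tree with improvement tests. Subsets of a graded batch are graded, and the tests at one level of the tree have total size $O(|A|+|Q|)$.

The successive values of $b(q)$ are the strict prefix minima of the distances from $q$. Breaking ties in a fixed way can only increase their number. That number is then a sum of independent indicators with means $1,\frac12,\frac13,\ldots$. By a Chernoff bound and a union bound, all queries in all batches finish in $O(\log n)$ rounds w.h.p. The same bound holds in expectation, since there are never more than $n$ rounds.

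### 4.3 Removing a Dimension

**Lemma 4.2.** *An improvement test of size $s\le 2n$ reduces to independent instances of $\mathrm{Ext}_d$ with $O(w)$-bit coordinates. Each has size at most $s$, and their total size is $s(w\log n)^{O(d^2)}$. The reduction takes work of the same order and polylogarithmic span.*

*Proof.* Assume that the batch is graded in coordinate $d$, and write $b=b(q)$. We must decide whether
$$\Phi(a,q)=\|a-q\|^2-\|b-q\|^2=\sum_j a_j^2-\sum_j2a_jq_j+\sum_j2b_jq_j-\sum_jb_j^2$$
is negative for some $a$. Each of these $N=4d$ terms has the form
$$\xi_i(a)\,\eta_i(q)\,2^{z_i},\qquad z_i=e_i(a)+f_i(q),$$
where all quantities are integers and $|\xi_i\eta_i|<2^{2w}$. There are three kinds of terms.

- The *mixed terms* $-2a_jq_j$ receive the indices $j=1,\dots,d$. Here $\xi_j$ and $-\eta_j$ are the significands of $a_j$ and $q_j$, and $e_j$ and $f_j-1$ are their exponents.
- The *point terms* $a_j^2$ have $\eta_i=1$ and $f_i=0$.
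- The remaining *query terms* have $\xi_i=1$ and $e_i=0$.

Since the batch is graded, $\eta_d$ is never zero and $f_d$ is injective on $Q$.

**Fixing the blocks.** Put $G=2w+N$. The *pattern* of $(a,q)$ lists all differences $z_i-z_{i'}$, each clipped to the interval $[-G,G]$. There are $w^{O(d^2)}$ patterns. A pattern determines the blocks of the gap rule, their order, and all offsets $o_i$.

For a fixed query and pattern, the points $a$ realizing that pattern form a box in the keys $e_i(a)-e_{i'}(a)$. Build a range tree on these keys, decompose all the boxes, and group the queries by canonical set and pattern. This partitions $A\times Q$ into products $A'\times Q'$ of total size $s(w\log n)^{O(d^2)}$, each with a single pattern. Split each $Q'$ once more so that $\eta_d$ has a fixed sign $\sigma\in\{-1,1\}$.

Consider one product, and call the block containing term $d$ *special*.

**Case 1: the special block contains a point term $i$.** Then
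$$z_d-z_i=e_d(a)-e_i(a)+f_d(q)$$
equals the constant $o_d-o_i$ on the product. Fixing $a$ shows that $f_d$ is constant on $Q'$. Hence $|Q'|=1$, and we scan $A'$.

**Case 2: the special block contains no point term.** Let $\Phi_1,\dots,\Phi_L$ be the block values in order. They are integers of absolute value at most $X=N2^{2w+NG}$. Set $\mu_\ell(q)=1$ for the special block and $\mu_\ell(q)=|\eta_d(q)|$ for every other block. With $M=2^{w+2}X$, define
$$\Psi(a,q)=\sum_{\ell=1}^L M^{L-\ell}\mu_\ell(q)\,\Phi_\ell(a,q).$$
Since $1\le\mu_\ell<2^w$, the first nonzero summand outweighs all later ones together. By the gap rule, $\Psi$ and $\Phi$ have the same sign.

Let $\ell(i)$ be the block of term $i$, and put $\kappa_i=M^{L-\ell(i)}2^{o_i}$. These are constants on the product. In $\Psi$, term $d$ and all the point terms depend on $q$ through the same factor $|\eta_d(q)|$. We can therefore define $\hat a,\hat q\in\mathbb Z^d$ by
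$$\hat a_j=\xi_j(a),\qquad \hat q_j=\kappa_j\,\mu_{\ell(j)}(q)\,\eta_j(q)\qquad(j<d),$$
$$\hat a_d=\sigma\kappa_d\,\xi_d(a)+\sum_{\text{point terms }i}\kappa_i\,\xi_i(a),\qquad \hat q_d=|\eta_d(q)|.$$
Then $\Psi(a,q)=\langle\hat a,\hat q\rangle+\tau(q)$, where $\tau(q)$ collects the query terms. All these integers have $O(w)$ bits. An extreme point in direction $-\hat q$ minimizes $\Psi(\cdot,q)$ over $A'$, and so decides whether $\Phi(\cdot,q)$ takes a negative value there. ∎

**Algorithm 1: Dependent point finding**

1. Compute $k(q)$ and send each query to its canonical sets.
2. Split the queries into graded batches (Lemma 4.1).
3. In parallel over the batches, run the search of Section 4.2. Answer its improvement tests by Lemma 4.2.
4. For each query, return the nearest of the answers found.

**Analysis.** Every dependent point of $q$ belongs to a canonical set that receives $q$, and these sets contain only higher points. The output is therefore always correct. Line 3 has $O(\log n)$ rounds, both w.h.p. and in expectation, and each round has $O(\log n)$ levels. The extreme point instances at one level are independent and have total size $n\log^{O(1)}n$.

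**Theorem 4.3.** *For fixed $d$ and $O(\log n)$-bit floats, $\mathrm{Dep}_d$ has a Las Vegas algorithm with $n\log^{O(1)}n$ expected work and polylogarithmic span w.h.p., apart from calls to $\mathrm{Ext}_d$. Each call has size $O(n)$ and $O(\log n)$-bit coordinates. The calls have expected total size $n\log^{O(1)}n$ and form $O(\log^2n)$ parallel phases w.h.p.*

## 5 Almost Linear Work in Four Dimensions

The bound quoted in Section 3.2 gives exponent $4/3$ for $\mathrm{Ext}_4$. The instances produced by Theorem 4.3 have short integer coordinates, and we now use this fact. Our recursion measures progress by the volume of the convex hull.

### 5.1 Covering Faces by Thin Sets

Fix $0<\varepsilon<1$. A compact convex set $K\subseteq[-8,8]^4$ is *normal* if it contains the origin and the four standard basis vectors. Its volume is then at least $1/24$. A *face* of $K$ is the set of maximizers of a nonzero linear function over $K$.

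The *weight* of a bounded set $T$ is
$$\omega(T)=\bigl(24\operatorname{vol}(\operatorname{conv}T)\bigr)^\varepsilon.$$
The *load* of a finite family is the largest total weight of members that share a point. The family covers a set *at price $c$* if some members of total weight at most $c$ cover it.

**Lemma 5.1.** *For every normal $K$, there are $\gamma>0$ and a finite family of load at most $1/4$ that covers the $\gamma$-neighborhood of each face of $K$ at price $1/4$.*

We prove this lemma in Appendix A. Compactness turns it into a finite table. For a grid spacing $g$, a finite set $Y\subset g\mathbb Z^4$, and a unit vector $u$, write
$$Y(u)=\Bigl\{p\in Y:\langle u,p\rangle\ge\max_{p'\in Y}\langle u,p'\rangle-2g\Bigr\}.$$
For $S\subseteq Y$, write $\omega^+(S)=\omega(S+[-g/2,g/2]^4)$.

**Lemma 5.2.** *There is a spacing $g$, depending only on $\varepsilon$ and with $1/g$ an integer, such that the following holds. Every $Y\subset g\mathbb Z^4$ with a normal convex hull has a family $\mathcal S(Y)$ of subsets in which*

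1. *the members containing any one point have total $\omega^+$ at most $1/2$; and*
2. *each $Y(u)$ is covered by members of total $\omega^+$ at most $1/2$.*

*Proof.* For a normal $K$, take $\gamma$ and the family $\mathcal T_K$ from Lemma 5.1. We claim that every small enough $r_K>0$ has two properties.

- Adding the cube $[-r_K,r_K]^4$ to every member of $\mathcal T_K$ raises their total weight by at most $1/4$.
- If a normal $K'$ is within Hausdorff distance $r_K$ of $K$, and $u$ is a unit vector, then the points of $K'$ that maximize $\langle u,\cdot\rangle$ up to error $r_K$ lie in the $\gamma$-neighborhood of one face of $K$.

The first follows from continuity of volume. If the second failed for arbitrarily small values, there would be counterexamples $(K_i,u_i)$ with $K_i\to K$ and, after passing to a subsequence, $u_i\to u$. Let $Z$ be the face of $K$ in direction $u$. Each counterexample has an approximate maximizer at distance at least $\gamma$ from $Z$. But every limit point of these maximizers belongs to $Z$, a contradiction.

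The normal sets form a compact space by Blaschke's selection theorem. Hence finitely many of the open balls with center $K$ and radius $r_K$ cover it. Choose $2g$ smaller than all their radii. Given $Y$, take a ball that contains $\operatorname{conv}Y$, and use the sets $Y\cap T$ for $T\in\mathcal T_K$. ∎

There are finitely many possible sets $Y$ and $Y(u)$. For fixed $\varepsilon$, the families and covers can thus be stored in a table of constant size.

### 5.2 The Recursive Algorithm

Suppose that $A\subset\mathbb Z^4$ has affine dimension four. Choose any $a_0\in A$. For $i=1,\dots,4$, choose $a_i\in A$ farthest from the affine hull of the earlier choices, at distance $h_i$. Let $\varphi$ be the affine map that sends $a_0$ to the origin and $a_i$ to the $i$th basis vector.

Then $\operatorname{conv}\varphi(A)$ is normal. To see this, orthonormalize the vectors $a_i-a_0$ in order. In the resulting basis, the $i$th component of $a-a_0$ has absolute value at most $h_i$ for every $a\in A$. Back substitution bounds the four coordinates of $\varphi(a)$ in absolute value by $8,4,2,1$.

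**Algorithm 2: Extreme points for $(A,U)$ in $\mathbb Z^4$**

1. Answer the query $u=0$ arbitrarily. If $A$ has affine dimension at most three, solve the instance within its affine hull and return.
2. Compute $\varphi$, and round the points of $\varphi(A)$ to the nearest points of $g\mathbb Z^4$. Let $Y$ be the resulting set.
3. For each $u\in U$, let $u'$ be the corresponding unit direction in the new coordinates. Look up the cover of $Y(u')$.
4. In parallel for the nonempty $S\in\mathcal S(Y)$, recurse on $(A_S,U_S)$. Here $A_S$ contains the points rounded into $S$, and $U_S$ contains the queries whose cover uses $S$.
5. For each query, return the best answer found.

The recursive calls receive the original integer vectors, so bit lengths do not grow. Membership in $Y(u')$ can be tested by comparing squares, without normalizing the direction.

**Analysis.** Rounding preserves normality and moves each point by at most $g$. Every maximizer for $u$ is therefore rounded into $Y(u')$, which proves correctness.

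Let $v(A)=\operatorname{vol}(\operatorname{conv}A)$. Affine maps preserve ratios of volumes, so $v(A_S)^\varepsilon\le\omega^+(S)\,v(A)^\varepsilon$. The two parts of Lemma 5.2 give
$$\sum_S\bigl(|A_S|+|U_S|\bigr)v(A_S)^\varepsilon\le\tfrac12\bigl(|A|+|U|\bigr)v(A)^\varepsilon.\tag{2}$$

Suppose that the initial instance has size $s$ and $b$-bit coordinates. Its volume is $2^{O(b)}$, and every positive volume is at least $1/24$. Summing (2) over the levels shows that the calls of positive volume have total size $O(s\,2^{O(\varepsilon b)})$. Each has $O(1)$ children, so the same bound holds for the calls of volume zero.

A call of positive volume takes linear work and logarithmic span, excluding its children. The volume at least halves at each level, so the depth is $O(b)$. The calls of volume zero use the three-dimensional algorithm of Section 3.2.

For $b=O(\log n)$ and $s=O(n)$, rescaling $\varepsilon$ gives $O(sn^\varepsilon)$ work and $\log^{O(1)}n$ span. We insert this bound, and those of Section 3.2, into Theorem 4.3.

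**Theorem 5.3.** *Fix $d$ and $\varepsilon>0$. Given $n$ ordered points with $O(\log n)$-bit floating-point coordinates, a Las Vegas algorithm finds all exact dependent points in expected work*

- *$n\log^{O(1)}n$ for $d\le3$,*
- *$O(n^{1+\varepsilon})$ for $d=4$, and*
- *$O(n^{2-2/(\lfloor d/2\rfloor+1)+\varepsilon})$ for $d\ge5$.*

*For $d\le4$, the span is polylogarithmic w.h.p.*

Step 3 of DPC takes $O(n\log n)$ work and polylogarithmic span by pointer jumping. The same bounds therefore hold for computing the clusters from the densities.

## 6 Hardness of Dependent Point Finding

### 6.1 The Converse Reduction

We turn each direction into a distant data point. We also add auxiliary points, so that Definition 1 produces the required order under every rule for breaking ties.

Let $(A,U)$ be an instance of $\mathrm{Ext}_d$ of size $n$, with $d\ge2$ and $O(\log n)$-bit coordinates. Discard the zero direction, and split the others into at most $2d$ instances by the position and sign of a nonzero coordinate. After permuting and reflecting coordinates, the directions $u_1,\dots,u_m$ of one instance have first coordinate at least $1$. Translate $A$ so that its first coordinates are at most $-1$.

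Choose a power of two $M=n^{O(1)}$ such that $M/10$ exceeds $m+1$ and the norms of all these vectors. Put $d_{\rm cut}=D=M^{8m+8}/2$. The data set consists of $A$ and the points
$$\begin{aligned}
b_i&=M^{2i}u_i&&(1\le i\le m),\\
y_j&=(D,\;M^{4m+4+j}/2,\;0,\dots,0)&&(1\le j\le m),\\
z_l&=(-D,\;l,\;0,\dots,0)&&(1\le l\le m+1).
\end{aligned}$$
It has $O(n)$ points, and their coordinates are $O(\log n)$-bit floats.

**Densities.** Call the points of $A$ and the $b_i$ *main* points. They have norm at most $M^{2m+1}/10$, so they are within distance $D$ of one another. For a main point $x$,
$$\|x-y_j\|^2-D^2=2D\,(M^{2j}/4-x_1)+E,\qquad \|x-z_l\|^2-D^2=2D\,x_1+E',$$
where $|E|,|E'|\le M^{7m+5}<2D$. The multipliers of $2D$ are nonzero integers, so they determine the signs.

The first coordinate of $b_i$ lies in $[M^{2i},M^{2i+1}/10]$. Hence $b_i$ counts $y_1,\dots,y_i$ and no other auxiliary point. A point $a\in A$ counts every $z_l$ and no $y_j$. Thus
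$$\rho(b_i)=|A|+m+i,\qquad\rho(a)=|A|+2m+1.$$
The remaining densities are also explicit: $\rho(y_j)=2m-j+1$ and $\rho(z_l)=|A|+m+1$.

**Dependent points.** The main points higher than $b_i$ are those of $A$ and the $b_j$ with $j>i$. Every point of $A$ is within $M^{2i+1}$ of $b_i$. These $b_j$, and all auxiliary points, are farther away. Hence $\lambda(b_i)$ minimizes
$$\|a\|^2-2M^{2i}\langle u_i,a\rangle$$
over $A$. Since $\|a\|^2<M^2$ and the inner products are integers, $\lambda(b_i)$ is extreme in direction $u_i$.

**Comparing exponents.** Define the *work exponent* of either problem as the infimum of all $\alpha\ge1$ with the following property: for every constant $c$, some Las Vegas algorithm takes $O(n^\alpha)$ expected work on inputs of size $n$ with $(c\log n)$-bit numbers.

The construction above shows that the exponent of $\mathrm{Ext}_d$ is at most that of $\mathrm{Dep}_d$. For the other inequality, apply Theorem 4.3 and solve calls of size below $n^\varepsilon$ by brute force. A call of size $s\ge n^\varepsilon$ has $O(\log s)$-bit coordinates. An $O(s^\alpha)$ algorithm for these calls gives total work $(n^\alpha+n^{1+\varepsilon})\log^{O(1)}n$.

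**Theorem 6.1.** *For every fixed $d\ge2$, $\mathrm{Dep}_d$ on $O(\log n)$-bit floats and $\mathrm{Ext}_d$ on $O(\log n)$-bit integers have the same work exponent. This remains true if the order must come from the densities of Definition 1, supplied with the input.*

### 6.2 Hopcroft's Problem

Take an instance of Hopcroft's problem with $O(\log n)$-bit integer data. Following [13], map a point $(x,y)$ and a line $\alpha x+\beta y+\gamma=0$ to
$$a=(x^2,xy,y^2,x,y),\qquad u=-(\alpha^2,2\alpha\beta,\beta^2,2\alpha\gamma,2\beta\gamma).$$
Then $\langle u,a\rangle=\gamma^2-(\alpha x+\beta y+\gamma)^2$. If the line contains an input point, every extreme point in direction $u$ corresponds to such a point. Padding with zeros and applying Section 6.1 proves the following.

**Theorem 6.2.** *Let $d\ge5$ be fixed. If $\mathrm{Dep}_d$ on $O(\log n)$-bit floats has work exponent below $4/3$, then so does Hopcroft's problem on $O(\log n)$-bit integers.*

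**General queries in four dimensions.** A variant of this encoding shows why it matters that the queries are data points. First handle the origin and the lines through it by sorting. Map each other point to
$$a=\frac{(x^2-y^2,\;2xy,\;2x,\;2y)}{x^2+y^2}\in\mathbb R^4.$$
Since $\|a\|^2=1+4/(x^2+y^2)$,
$$\frac{(\alpha x+\beta y+\gamma)^2}{x^2+y^2}=\frac{\gamma^2}{4}(\|a\|^2-1)+\frac{\alpha^2+\beta^2}{2}+\frac{\alpha^2-\beta^2}{2}a_1+\alpha\beta a_2+\alpha\gamma a_3+\beta\gamma a_4.$$
The right side is $\frac{\gamma^2}{4}\|a-q\|^2$ plus a constant, where $q$ and the constant depend only on the line. A nearest neighbor of $q$ therefore reveals an incidence if there is one. Nonzero values of the left side are at least $n^{-O(1)}$, so this remains true after rounding to $O(\log n)$ bits.

Thus $n$ arbitrary nearest neighbor queries in $\mathbb R^4$ are Hopcroft-hard. They are a special case of the priority nearest neighbor queries of [17], with the lowest priority threshold.

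## 7 Conclusion

On floating-point data with logarithmic word length, dependent point finding has the same work exponent as integer extreme point queries in the same dimension. It takes almost linear work and polylogarithmic span through dimension four. If Hopcroft's problem on short integers has exponent $4/3$, then four is the last such dimension, and the exponent in dimension five is exactly $4/3$.

Our upper bounds use short significands in both the gap rule and the volume recursion. We have not proved them for arbitrary real coordinates, and leave that case open.

## A Proof of Lemma 5.1

Fix a normal set $K$. Its diameter is at most $32$. Apart from the notation of Section 5.1, the symbols in this appendix are local.

A *$\delta$-cell* is a half-open cube of the grid with spacing $\delta$, and has diameter $2\delta$. All the sets we construct lie in a fixed bounded region, so a set contained in a slab of width $h$ has weight $O(h^\varepsilon)$.

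We will also use the following fact. A compact convex set within distance $h$ of a line is within distance $2h$ of one of its own segments. To find the segment, join two points of the set that are extreme in the two directions of the line.

### A.1 Segments

We use the sparse cover theorem of Awerbuch and Peleg [6]. For every graph with $N$ vertices and every integer $k\ge1$, there is a family of vertex sets, called clusters, such that:

- every closed neighborhood is contained in a cluster;
- each cluster lies within graph distance $2k$ of one vertex, its center; and
- each vertex belongs to $O(kN^{1/k})$ clusters.

**Lemma A.1.** *There is $c=c(\varepsilon)>0$ with the following property. For every small $\delta>0$, a single finite family of load $O(\delta^c)$ covers the $\delta$-neighborhood of every segment contained in a face of $K$ at price $O(\delta^c)$.*

*Proof.* Put $k=\lceil16/\varepsilon\rceil$ and $\mu=\delta^{1/(4k)}$. The *middle* of a segment $\sigma=p_0p_1$ consists of the points $(1-t)p_0+tp_1$ with $\mu\le t\le1-\mu$.

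The $\delta$-neighborhood of the rest of $\sigma$ meets $O(1)$ $\mu$-cells. We include all $\mu$-cells within distance $1$ of $K$ in the family. They contribute $O(\mu^{4\varepsilon})=O(\delta^{\varepsilon/k})$ to the load and the price.

Let $I(\sigma)$ be the set of $\delta$-cells that meet the $\delta$-neighborhood of the middle. All their points are within $3\delta$ of the middle. Form a graph on the cells occurring in these sets by making each $I(\sigma)$ a clique. It has $O(\delta^{-4})$ vertices. For each cluster of a sparse cover, include the union of its cells in the family. Each $I(\sigma)$ is covered by one such union.

It remains to show that the clusters are thin. The center of a cluster belongs to some $I(\sigma_0)$. Let $u$ be a unit outer normal of a face containing $\sigma_0$, and define
$$f(p)=\max_{p'\in K}\langle u,p'\rangle-\langle u,p\rangle.$$
This affine function is $1$-Lipschitz and nonnegative on $K$. It is at most $3\delta$ on the center, and at least $-3\delta$ on every cell of the graph.

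Suppose that $f\le h$ on one cell of $I(\sigma)$, where $h\ge3\delta$. Then $f\le2h$ at some point of the middle of $\sigma$. Since $f$ is nonnegative at both endpoints, it is at most $2h/\mu$ at both. Hence $f\le3h/\mu$ on every cell of $I(\sigma)$.

After at most $2k$ such steps, we find that the cluster lies in a slab of width $O(\delta(3/\mu)^{2k})=O(\delta^{1/2})$. Its weight is $O(\delta^{\varepsilon/2})$, and the clusters have load $O(\delta^{\varepsilon/2-4/k})=O(\delta^{\varepsilon/4})$. The lemma follows with $c=\varepsilon/k$. ∎

Call a face a *needle* if it lies within distance $\alpha$ of a line. Its $\alpha$-neighborhood lies in the $3\alpha$-neighborhood of one of its segments. By Lemma A.1, we can fix $\alpha\in(0,1)$ so that a family of load at most $1/16$ covers the $\alpha$-neighborhood of every needle at price $1/16$.

### A.2 Plates

Fix an integer $R$ with $R^{\varepsilon/2}\ge4$. We will choose a small $\theta>0$ and then a large integer $L$. Put
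$$\delta=\theta R^{-L}.$$
Hidden constants may now depend on $\varepsilon$, $\alpha$, and $R$, but not on $\theta$ or $L$. A *plate* is a face that is not a needle and lies within distance $\delta$ of a two-dimensional flat.

**Common coordinates.** For each plate, fix a unit vector for which it is the set of maximizers, and call this its normal vector. Partition the plates into classes so that any two in a class have Hausdorff distance at most $\theta$, and their normal vectors differ by at most $1/2$. By compactness, the number of classes can be bounded by some $N(\theta)$ independent of $L$.

Consider one class, and choose a plate $Z_0$ in it. By orthogonal projection, we may assume that its approximating flat lies in its supporting hyperplane. Choose orthonormal coordinates $(x,y,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$ in which this flat is $y=z=0$ and the normal vector points along the positive $z$-axis. Every plate in the class satisfies $|y|,|z|\le2\theta$.

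Let $\Omega$ be the projection of $Z_0$ to the $x$-plane. For small $\theta$, its width is at least $\alpha$, since $Z_0$ is not a needle. A planar convex set has inradius at least a third of its width, so $\Omega$ contains a disk of radius $r=\alpha/3$. Place the origin at the center of this disk, and put $\Omega'=(1-\theta/r)\Omega$.

Comparing support functions shows that the projection of every plate in the class contains $\Omega'$ and lies within $O(\theta)$ of $\Omega'$. For $\theta\le r/2$, the set $\Omega'$ contains the disk of radius $r/2$ about the origin.

The projection of a plate $Z$ to $(x,y)$-space lies within $\delta$ of a plane, with unit normal $(n_x,n_y)$. Taking points of $Z$ above the ends of a suitable diameter of that disk gives $r\|n_x\|\le2\delta+4\theta$. For small $\theta$, this implies $\|n_x\|\le1/2$. Hence there is an affine function $\beta_Z$ with
$$\|\nabla\beta_Z\|\le1,\qquad |y-\beta_Z(x)|\le2\delta\quad\text{on }Z.\tag{3}$$

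**The plates in a class are almost ordered.** This is the step that uses dimension four. Scale the normal vector of each plate $Z$ to the form $(v_Z,t_Z,1)$. For $x\in\Omega'$, choose $(x,y,z)\in Z$ and $(x,y',z')\in Z'$. Each point maximizes the linear function of its own face, so
$$t_Z(y-y')+(z-z')\ge0,\qquad t_{Z'}(y'-y)+(z'-z)\ge0.$$
If $t_Z>t_{Z'}$, adding these gives $y\ge y'$. If $t_Z=t_{Z'}$, both are equalities, so $(x,y',z')\in Z$. In either case, (3) shows that
$$t_Z\ge t_{Z'}\quad\Longrightarrow\quad\beta_Z\ge\beta_{Z'}-4\delta\ \text{ on }\Omega'.\tag{4}$$

Write $s_Z=\beta_Z(0)$. By (4), one of the functions $\pm(\beta_Z-\beta_{Z'})$ is at least $-4\delta$ on the disk of radius $r/2$. Therefore
$$\|\nabla(\beta_Z-\beta_{Z'})\|=O(|s_Z-s_{Z'}|+\delta).\tag{5}$$
We also have
$$s_Z\le s_{Z'}+\delta\quad\Longrightarrow\quad\beta_Z\le\beta_{Z'}+O(\delta)\ \text{ on }\Omega'.\tag{6}$$
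If $t_Z\le t_{Z'}$, this follows from (4). Otherwise, (4) at the origin gives $|s_Z-s_{Z'}|\le4\delta$, and (5) applies.

**A tree of plates.** For small $\theta$, we have $|s_Z|<1$. Split the class into at most $2^{L+1}$ subclasses according to the parities of $\lfloor R^js_Z\rfloor$ for $0\le j\le L$.

Within a subclass, the values $\lfloor R^js_Z\rfloor$ define the nodes at depth $j$ of a rooted tree. Each node has at most $R$ children. If $Z$ and $Z'$ belong to different children of a node at depth $j$, the parity condition gives
$$R^{-j-1}\le|s_Z-s_{Z'}|\le R^{-j}.\tag{7}$$

A $\delta$-cell *touches* $Z$ if it meets the $\delta$-neighborhood of $Z$. It *splits* at a node if it touches plates in two different children of that node.

**Lemma A.2.** *For each node, there are at most $R$ strips of width $O(\theta)$ in the $x$-plane such that every cell that splits at the node projects into one of them.*

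*Proof.* Let the node have depth $j$, and order its children by their values of $s$. For each consecutive pair of children, choose a plate $Z^-$ in the lower child whose value of $s$ is within $\delta$ of the supremum there. Likewise, choose $Z^+$ in the upper child within $\delta$ of the infimum. Put $B=\beta_{Z^+}-\beta_{Z^-}$. By (7), $B(0)\ge R^{-j-1}$.

Suppose that a cell touches plates $Z$ and $Z'$ in different children, with $s_Z<s_{Z'}$. Take the consecutive pair whose lower child contains $Z$, and put $F=\beta_{Z'}-\beta_Z$. Applying (6) to the pairs $(Z,Z^-)$, $(Z^-,Z^+)$, and $(Z^+,Z')$ gives
$$-O(\delta)\le B\le F+O(\delta)\quad\text{on }\Omega'.$$

Let $(x,y,z)$ be a point of the cell. By (3), $|F(x)|=O(\delta)$. The point $x$ is within $O(\theta)$ of $\Omega'$, and the gradients of $B$ and $F$ are $O(R^{-j})$ by (5) and (7). Moving from $x$ to $\Omega'$ and back gives
$$|B(x)|=O(\theta R^{-j}+\delta)=O(\theta)\,B(0).$$
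For small $\theta$, this is at most $B(0)/2$. Since $\|x\|=O(1)$, it follows that $\|\nabla B\|$ is at least a constant times $B(0)$. Hence $x$ is within $O(\theta)$ of the line $B=0$. ∎

A cell touching $Z$ is *busy* for $Z$ if it splits at $\varepsilon L/2$ or more of the $L$ proper ancestors of the leaf containing $Z$. Otherwise it is *quiet* for $Z$. We cover the two kinds separately.

**Busy cells.** Fix $Z$, and choose a maximal $\theta$-separated set of points in its busy cells. It has $O(\theta^{-4})$ points. The cell of each chosen point splits at an $\varepsilon/2$ fraction of the ancestors or more. Greedy selection therefore gives $O(\log(1/\theta))$ ancestors such that each of these cells splits at one of them.

Take the strips of these ancestors from Lemma A.2, and widen them by $O(\theta)$. They now contain the projection of every point within $3\delta$ of a busy cell. The part of $Z$ above one closed strip is convex. It lies within $O(\theta)$ of a line, because $|y|,|z|\le2\theta$, and hence within $O(\theta)$ of a segment in $Z$.

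Thus the busy cells for $Z$ lie in the $C\theta$-neighborhoods of $O(\log(1/\theta))$ segments in $Z$, for a constant $C$. One application of Lemma A.1, with parameter $C\theta$, serves all plates in all classes. Its load is $O(\theta^c)$, and the price for each plate is $O(\theta^c\log(1/\theta))$. Neither bound depends on $L$. We fix $\theta$ so that both are at most $1/16$.

**Quiet cells.** For each leaf $\ell$, let $T_\ell$ be the union of the cells that are quiet for some plate in $\ell$. Fix one plate $Z$ in the leaf. The values of $s$ in the leaf differ by at most $R^{-L}$. By (3) and (5), $T_\ell$ therefore lies in a slab
$$|y-\beta_Z(x)|=O(R^{-L}).$$
So the quiet cells for each plate are covered by a single set of weight $O(R^{-\varepsilon L})$.

To bound the load, fix a cell and a subclass containing a plate that the cell touches. Descend the tree at random, choosing uniformly among the children that contain a plate touched by the cell. If the cell belongs to $T_\ell$, the descent reaches $\ell$ with probability at least $R^{-\varepsilon L/2}$. Hence the cell belongs to at most $R^{\varepsilon L/2}$ of the sets for this subclass.

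Summing over the classes and subclasses bounds the load by
$$O\bigl(N(\theta)\,2^L\,R^{\varepsilon L/2}\,R^{-\varepsilon L}\bigr)=O\bigl(N(\theta)\,2^{-L}\bigr).$$
We fix $L$ so that this load and the price are both at most $1/16$. This also fixes $\delta$. The busy and quiet cells together cover the $\delta$-neighborhood of each plate.

### A.3 The Remaining Faces

A face that is neither a needle nor a plate is not within distance $\delta$ of any two-dimensional flat. Choosing points greedily shows that it contains a tetrahedron of three-dimensional volume at least $\delta^3/6$. Distinct three-dimensional faces have disjoint relative interiors, and $K$ has finite surface area. There are therefore finitely many such faces.

Each of them lies in a hyperplane. Choose $\gamma\le\min(\alpha,\delta)$ so small that their $\gamma$-neighborhoods have total weight at most $1/16$, and use these neighborhoods as the last family.

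We have constructed four families: for needles, busy cells, quiet cells, and the remaining faces. Each has load at most $1/16$. Their union has load at most $1/4$ and covers the $\gamma$-neighborhood of every face at price at most $1/8$. This proves Lemma 5.1. ∎
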